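# Global convergence and periodic orbits of payoff-based learning in traffic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The payoff-based Logit procedure of Cominetti, Melo and Sorin is studied for $N$ identical drivers on parallel links. Let $\beta$ be the Logit parameter and $\delta$ the largest delay caused by one additional driver. The rest point of the adaptive dynamics is known to be a global attractor when $(N-1)\beta\delta<2$, and was conjectured to remain one whenever $\beta\delta<2$. We prove global attraction and almost sure convergence when $N\beta\delta<4$, and under a condition that relaxes to $\beta\delta<2$ as travel times become affine. We then disprove the conjecture: there is a constant $K$ such that, for every large $N$, some game with $N\beta\delta\le K$ has a periodic orbit. The threshold on $\beta\delta$ for global attraction is therefore exactly of order $1/N$.

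*Keywords:* Learning; Adaptive dynamics; Congestion games; Lyapunov functions; Periodic orbits

## 1. Introduction

Learning in congestion games is well understood when players revise their evaluations of all strategies at the same speed. Smooth fictitious play converges in potential games (Hofbauer and Sandholm, 2002). Players who see only their own payoff can restore equal speeds by dividing each correction by the probability of the move played (Leslie and Collins, 2005; Coucheney et al., 2015).

Cominetti, Melo and Sorin (2010), henceforth CMS, analyzed a procedure without this correction. A driver picks a route by a Logit rule and revises her perception of that route alone. Their Theorem 10 gives a globally attracting rest point, and almost sure convergence to it, when $\delta\max_i\sum_{j\ne i}\beta_j<2$. Here $\beta_j$ is the Logit parameter of player $j$ and $\delta$ is the largest increment of a travel time. For identical players the condition is $(N-1)\beta\delta<2$. In that case CMS showed that $\beta\delta<2$ already makes the rest point unique and locally attracting, and they conjectured that it attracts globally.

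Bravo (2016) obtained almost sure convergence of an adjusted procedure under a contraction hypothesis, and convergence with positive probability in traffic games under a weaker one. Dumett and Cominetti (2018) described the dynamics with two players and two routes. Wang (2026) found a sharp spectral condition for Logit response dynamics with affine payoffs, where unequal learning speeds do not arise. To our knowledge, the condition of CMS has remained the best published one for general traffic games, and their conjecture has remained open.

We obtain two results for identical players. Theorem 3 extends both conclusions of CMS's Theorem 10 to the range
$$\beta\delta\,[\,2+(N-2)\nu\,]<4,$$
where $\nu\in[0,1]$ measures how far travel times are from affine. For arbitrary travel times this covers $N\beta\delta<4$, which is weaker than the known condition for every $N\ge3$ and asymptotically doubles its range. Theorem 11 shows that the dependence on $N$ cannot be removed: periodic orbits occur with $\beta\delta=O(1/N)$. The conjecture is thus false, and stays false if $2$ is replaced by any positive constant.

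Section 2 recalls the model. Section 3 proves convergence with a Lyapunov function of Volterra type (see Hofbauer and Sigmund, 1998). Section 4 builds the periodic orbit using Poincaré's small parameter method, Tikhonov's theorem and Brouwer degree. The general idea that unequal learning speeds can sustain biased estimates and cycles appears, for Q-learning in a different setting, in Banchio and Mantegazza (2022).

## 2. Payoff-based dynamics in traffic games

### 2.1. The model

There are $N\ge2$ players and a set $\mathcal R$ of $M$ routes. The travel time of route $r$ with $u$ users is $c^r_u$, where $c^r_1\le\dots\le c^r_N$. Player $i$ holds perceptions $x^i\in\mathbb R^{\mathcal R}$ and, independently of the others, chooses $r$ with probability
$$\pi^{ir}=\frac{\exp(\beta x^{ir})}{\sum_{r'}\exp(\beta x^{ir'})},\qquad\beta>0.$$
If at stage $n$ she takes route $r$ and its load is $u$, she sets
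$$x^{ir}_{n+1}=(1-\gamma_n)x^{ir}_n-\gamma_nc^r_u\tag{1}$$
and keeps her other perceptions. The weights $\gamma_n\in(0,1)$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The *adaptive dynamics* associated with the *learning process* (1) is
$$\dot x^{ir}=\pi^{ir}\,[F^{ir}(\pi)-x^{ir}],\tag{2}$$
where $-F^{ir}(\pi)$ is the expected travel time of player $i$ if she takes route $r$.

Let $\delta^r=\max_{2\le u\le N}(c^r_u-c^r_{u-1})$ and $\delta=\max_r\delta^r$. Let $\nu$ be the least number in $[0,1]$ such that
$$c^r_u-c^r_{u-1}\ge(1-\nu)\delta^r\qquad\text{for all } r \text{ and } u=2,\dots,N.$$
Thus $\nu=0$ exactly when all travel times are affine.

### 2.2. Rest points and attractors

We use three known facts.

* **(F1)** $F^{ir}$ depends only on $(\pi^{jr})_{j\ne i}$. For $j\neq i$, the quantity $-\partial F^{ir}/\partial\pi^{jr}$ is an average of increments of route $r$, so it lies in $[(1-\nu)\delta^r,\delta^r]$ (CMS, Proposition 8 and Lemma 9).
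* **(F2)** System (2) has exactly one symmetric rest point $\hat x=(\hat y,\dots,\hat y)$. If $\beta\delta<2$, this is the only rest point and it is a local attractor (CMS, Theorems 15 and 17).
* **(F3)** The sequence (1) is bounded, and its limit set is almost surely a compact invariant set of (2) (Benaïm, 1999, Propositions 4.1, 4.2 and Theorem 5.7).

Under (2), a coordinate $x^{ir}$ lying outside $[-c^r_N,-c^r_1]$ moves towards this interval, and $\pi^{ir}$ is bounded below on bounded sets. Hence (2) has a largest compact invariant set $\mathcal A$, which attracts all bounded sets. The point $\hat x$ is a global attractor when $\mathcal A=\{\hat x\}$, and then (F3) gives $x_n\to\hat x$ almost surely.

## 3. Global convergence

### 3.1. An inequality for the Logit rule

**Lemma 1.** *For $k=1,2$ let $0\le A_k<B_k$, $L_k=B_k-A_k$ and $\theta_k=(B_k-1)(1-A_k)/L_k$. Then*
$$L_1\theta_2+L_2\theta_1\le(\sqrt{B_1}-\sqrt{A_1})^2+(\sqrt{B_2}-\sqrt{A_2})^2.$$

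**Proof.** Put $\kappa_k=\sqrt{A_kB_k}/L_k$ and $\mu_k=(A_k+B_k)/L_k=\sqrt{1+4\kappa_k^2}$. Then
$$\theta_k=\mu_k-\kappa_k^2L_k-1/L_k,\qquad(\sqrt{B_k}-\sqrt{A_k})^2=L_k(\mu_k-2\kappa_k).$$
So the right side of the claimed inequality minus its left side equals
$$(L_1-L_2)(\mu_1-\mu_2)+L_1L_2\big[(\kappa_1-1/L_2)^2+(\kappa_2-1/L_1)^2\big].$$
We may suppose that the first term is negative, say $L_1>L_2$ and $\kappa_1<\kappa_2$. The second term is then at least
$$\frac{L_1L_2}{2}\Big(\kappa_2-\kappa_1+\frac{L_1-L_2}{L_1L_2}\Big)^2\ge2(\kappa_2-\kappa_1)(L_1-L_2).$$
This suffices, because $\mu_2-\mu_1\le2(\kappa_2-\kappa_1)$. □

Let $\hat\pi$ be the Logit probability vector at $\hat y$. For $z\in\mathbb R^{\mathcal R}$ define
$$\alpha=\Big(\sum_r\hat\pi^re^{z^r}\Big)^{-1},\quad q^r=\alpha e^{z^r},\quad h^r=\hat\pi^r(q^r-1),\quad\eta^r=q^r-\alpha,\quad D=\sum_r\eta^rz^r.\tag{3}$$
Note that $\sum_rh^r=0$, that each $\eta^rz^r$ is nonnegative, and that $D>0$ unless $z=0$.

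**Lemma 2.** *For all $z,z'\in\mathbb R^{\mathcal R}$,*
$$\sum_r\Big(|\eta^r(z)\,h^r(z')|+|\eta^r(z')\,h^r(z)|\Big)\le\tfrac12\big[D(z)+D(z')\big].$$

**Proof.** The left side vanishes if $z=0$ or $z'=0$, so assume neither. Consider first $z$ alone. Put $\zeta_r=|\sqrt{q^r}-\sqrt\alpha|$ and $\ell=\sqrt{D/2}$. The elementary inequality $(q-\alpha)\ln(q/\alpha)\ge4(\sqrt q-\sqrt\alpha)^2$ gives $\sum_r\zeta_r^2\le\ell^2/2$. In particular $\zeta_r+\zeta_{r'}\le\ell$ for $r\ne r'$.

Label by $0$ a route minimizing $q^r$. Set $A=q^0$ and $B=(\sqrt A+\ell)^2$, and define $L,\theta$ as in Lemma 1. We have $\sqrt\alpha\le\sqrt A+\zeta_0$, and $\sqrt{q^r}\le\sqrt A+\zeta_0+\zeta_r$ for $r\ne0$. Thus every $q^r$ lies in $[A,B]$. Since $\sum_r\hat\pi^rq^r=1$, convexity gives
$$\sum_r(h^r)^-=\sum_r(h^r)^+\le(B-1)\sum_r\hat\pi^r\,\frac{q^r-A}{B-A}=\theta.\tag{4}$$

The same bounds give $|\eta^0|\le\zeta_0(2\sqrt A+\zeta_0)$, and $|\eta^r|\le\zeta_r(2\sqrt A+2\zeta_0+\zeta_r)$ for $r\neq0$. We deduce
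$$|\eta^r|+|\eta^{r'}|\le2\sqrt A\,\ell+\ell^2=L\qquad(r\ne r').\tag{5}$$
Indeed, if $r'=0$ the quadratic terms add up to $(\zeta_0+\zeta_r)^2\le\ell^2$. If $r,r'\ne0$ they add up to
$$\zeta_r^2+\zeta_{r'}^2+2\zeta_0(\zeta_r+\zeta_{r'})\le2(\zeta_0^2+\zeta_r^2+\zeta_{r'}^2)\le\ell^2.$$

Now split the routes according to the sign of $h^r(z')$. By (4) for $z'$ and (5) for $z$,
$$\sum_r|\eta^r(z)h^r(z')|\le L(z)\theta(z').$$
Add the symmetric inequality and apply Lemma 1, recalling that $(\sqrt B-\sqrt A)^2=D/2$. □

### 3.2. Lyapunov function and global attractor

**Theorem 3.** *If $\beta\delta\,[2+(N-2)\nu]<4$, then $\hat x$ is a global attractor for (2) and the process (1) converges almost surely to $\hat x$. In particular this holds for arbitrary travel times when $N\beta\delta<4$.*

**Proof.** Let $z^i=\beta(x^i-\hat y)$, and write $q^{ir},h^{ir},\eta^{ir},D_i$ for the quantities (3) at $z^i$. Then $\pi^{ir}=\hat\pi^rq^{ir}$ and $h^{ir}=\pi^{ir}-\hat\pi^r$. Integrating (F1) along the segment from $(\hat\pi,\dots,\hat\pi)$ to $\pi$ gives
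$$\dot z^{ir}=-\pi^{ir}\Big[z^{ir}+\beta\delta^r\sum_{j\ne i}\big(1-\tfrac\nu2+\tfrac\nu2\,\sigma^r_{ij}\big)h^{jr}\Big],\qquad|\sigma^r_{ij}|\le1.$$

If $\delta^r=0$, then $|z^{ir}|$ strictly decreases wherever it is nonzero, so its maximum on $\mathcal A$ is zero. This settles the case $\delta=0$. In general it shows that $\eta^{ir}=0$ on $\mathcal A$ for such routes.

Define
$$V=\sum_i\ \sum_{r:\,\delta^r>0}\frac{e^{-z^{ir}}+z^{ir}-1}{\delta^r\hat\pi^r}.$$
Since $(1-e^{-z^{ir}})q^{ir}=\eta^{ir}$, on $\mathcal A$ we have
$$\dot V\le-\frac1\delta\sum_iD_i-\beta\big(1-\tfrac\nu2\big)\sum_{i\ne j}\sum_{r\in\mathcal R}\eta^{ir}h^{jr}+\frac{\beta\nu}2\sum_{i\ne j}\sum_{r\in\mathcal R}|\eta^{ir}h^{jr}|.$$
Because $\sum_rh^{jr}=0$, we have $\sum_r\eta^{ir}h^{jr}=\sum_rh^{ir}h^{jr}/\hat\pi^r$. Lemma 2 with $z=z'$ then yields
$$-\sum_{i\ne j}\sum_r\eta^{ir}h^{jr}=-\sum_r\frac{(\sum_ih^{ir})^2}{\hat\pi^r}+\sum_i\sum_r\eta^{ir}h^{ir}\le\frac12\sum_iD_i.$$
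Applied to each pair of players, Lemma 2 also gives $\sum_{i\ne j}\sum_r|\eta^{ir}h^{jr}|\le\frac{N-1}2\sum_iD_i$. Therefore
$$\dot V\le-\Big(\frac1\delta-\frac\beta4\,[2+(N-2)\nu]\Big)\sum_iD_i\qquad\text{on }\mathcal A.$$

At a maximum point of $V$ on $\mathcal A$, invariance forces $\dot V=0$, so that point is $\hat x$. Hence $V=0$ on $\mathcal A$, and $\mathcal A=\{\hat x\}$. □

**Remark.** The bound is sharp when $\nu=0$. Take two routes with $c^r_u=\delta u$. On perturbations $(\zeta_i,-\zeta_i)_i$ with $\sum_i\zeta_i=0$, the linearization of (2) at $\hat x$ is multiplication by $(\beta\delta-2)/4$. So $\hat x$ is unstable when $\beta\delta>2$.

## 4. Periodic orbits with many players

The construction uses three groups of players, who differ only in their perceptions. Each group travels mostly on its own class of *home* routes, and the groups meet on two classes of *shared* routes. They learn about the shared routes at very different speeds, and this sustains an oscillation. The oscillation in turn keeps their perceptions of the home routes apart.

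We start from a three-dimensional oscillator and add variables in two steps. The constants chosen in each step remain fixed afterwards.

### 4.1. Robust families

A *family* consists of an equation $\dot z=f(z,\omega)$ on an open subset of $\mathbb R^J$, an initial point $z_\omega(0)$ and a time $T_\omega>0$. All three depend continuously on a parameter $\omega$ in a compact box $\mathcal B\subset\mathbb R^J$. We require $f$ to be locally Lipschitz in $z$, uniformly in $\omega$, and the solution $z_\omega$ to exist on $[0,T_\omega]$. The *displacement* is
$$\Delta(\omega)=z_\omega(T_\omega)-z_\omega(0).$$

Call a continuous map $\mathcal B\to\mathbb R^J$ *essential* if it has no zero on $\partial\mathcal B$ and has nonzero Brouwer degree at $0$. A family is *robust* if its displacement is essential. A robust family contains a periodic solution, and it stays robust under uniformly small changes of $f$.

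**Lemma 4.** *Let $\Delta:\mathcal B\to\mathbb R^J$ be essential and let $\mathcal B'_n\subset\mathbb R^l$ be compact boxes. Let $(\Delta_n,\Delta'_n):\mathcal B\times\mathcal B'_n\to\mathbb R^J\times\mathbb R^l$ be continuous, with $\sup|\Delta_n-\Delta|\to0$. Suppose that for each $j$ the $j$-th component of $\Delta'_n$ is negative on the upper $j$-th face of $\mathcal B_n'$ and positive on the lower one. Then $(\Delta_n,\Delta_n')$ is essential for large $n$.*

**Proof.** Let $\omega_n'$ be the center of $\mathcal B'_n$. For large $n$, the linear homotopy to $(\omega,\omega')\mapsto(\Delta(\omega),\omega'_n-\omega')$ has no zero on the boundary. This last map has degree $\pm\deg\Delta$. □

The next lemma is a version of Tikhonov's theorem (see Khalil, 2002, Chapter 11). We include its short proof because we need to allow arbitrary small error terms.

**Lemma 5.** *Let $f,G,y^*$ be smooth, with $G(z,y^*(z,\omega),\omega)=0$. Suppose that the eigenvalues of $\partial_yG$ at these points have negative real parts. Suppose that $\dot z=f(z,y^*(z,\omega),\omega)$ carries a robust family $z_\omega$, and let $\mathcal K$ be a compact neighborhood of all the points $(z_\omega(t),y^*(z_\omega(t),\omega))$. As $s\downarrow0$, consider solutions of*
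$$\dot z=f(z,y,\omega)+o(1),\qquad s\dot y=G(z,y,\omega)+o(1),$$
*with $z(0)=z_\omega(0)$ and $y(0)=y^*(z_\omega(0),\omega)+\tilde y$, where $\tilde y\in[-\varrho,\varrho]^l$. Assume that the errors are uniformly small until the first exit from $\mathcal K$.*

*If $\varrho>0$ is small enough, then for small $s$ the solutions stay in $\mathcal K$ up to time $T_\omega$. Moreover, uniformly in $(\omega,\tilde y)$:*

* *$z\to z_\omega$ uniformly on $[0,T_\omega]$, and $y\to y^*(z_\omega,\omega)$ uniformly away from $t=0$;*
* *the displacement of $(z,y)$ converges to an essential map on $\mathcal B\times[-\varrho,\varrho]^l$.*

**Proof.** Let $H=\partial_yG$ at $y^*$, and let $S(z,\omega)$ be the positive definite solution of $H^\top S+SH=-I$. Put $R=(y-y^*)^\top S(y-y^*)$. While $z$ is near $z_\omega$ and $|y-y^*|$ is below a fixed small bound, we have $s\dot R\le-2c_0R+o(1)$ for some $c_0>0$. Hence
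$$|y-y^*|\le C_0\varrho\, e^{-c_0t/s}+o(1),$$
and Gronwall's lemma gives $z-z_\omega=o(1)$. For small $\varrho$ and $s$ these estimates prevent an exit before $T_\omega$.

The displacement therefore tends to $(\Delta(\omega),\,\Gamma(\omega)-\tilde y)$, where $\Gamma(\omega)=y^*(z_\omega(T_\omega),\omega)-y^*(z_\omega(0),\omega)$. Since $\Gamma$ vanishes wherever $\Delta$ does, scaling $\Gamma$ to zero is a homotopy without boundary zeros. It ends at the essential map $(\Delta(\omega),-\tilde y)$. □

### 4.2. Groups of players and classes of routes

Consider groups $i\in\{1,2,3\}$ with masses $m_i>0$ and total mass $\bar m$. Consider classes $r\in\{1,2,3,a,b\}$ with weights $W_r>0$, rates $\rho_r>0$ and nonincreasing Lipschitz payoffs $U_r:[0,\bar m]\to\mathbb R$. The *aggregate dynamics* is the system in $\mathbb R^{15}$
$$\dot x^{ir}=\rho_r\Pi^{ir}\,[U_r(P_r)-x^{ir}],\tag{6}$$
where
$$Z_i=\sum_rW_re^{x^{ir}},\qquad\Pi^{ir}=\frac{W_re^{x^{ir}}}{Z_i},\qquad P_r=\sum_im_i\Pi^{ir}.$$

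**Proposition 6.** *Suppose that, in some smooth coordinates, (6) carries a robust family of nonconstant solutions in which the masses, weights and rates do not depend on the parameter. Then there are $M$ and $K$ such that, for every large $N$ and every $\beta>0$, some traffic game with $N$ players, $M$ routes and $N\beta\delta\le K$ has a nonconstant periodic solution of (2).*

**Proof.** By robustness we may take the rates rational, say $\rho_r=\rho/M_r$ with positive integers $M_r$. Extend $U_r$ as a constant beyond $\bar m$. Let class $r$ consist of $M_r$ routes, each with the nondecreasing travel times
$$c_u=\bar c-\beta^{-1}\big[U_r(\bar mM_ru/N)+\ln(W_r/M_r)\big],$$
where $\bar c$ is large enough to make all travel times positive. Then $M=\sum_rM_r$ is fixed, and $N\beta\delta\le\bar m\max_rM_r\operatorname{Lip}(U_r)\le K$ for all parameter values.

Divide the players into groups of sizes $Nm_i/\bar m+O(1)$. Consider the states in which each player of group $i$ perceives each route of class $r$ as
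$$-\bar c+\beta^{-1}[x^{ir}+\ln(W_r/M_r)].$$
By symmetry these states form an invariant set of (2). On this set a player of group $i$ picks a given route of class $r$ with probability $\Pi^{ir}/M_r$, and (2) becomes
$$\dot x^{ir}=\frac{\Pi^{ir}}{M_r}\Big[\mathbb E\,U_r(\bar mM_rX/N)-x^{ir}\Big].$$
Here $X$ is one plus the number of other players on that route. The variable $\bar mM_rX/N$ has mean $P_r+O(1/N)$ and variance $O(1/N)$. After rescaling time by $\rho$, this vector field therefore converges uniformly to (6).

For large $N$ the resulting family is still robust, and its solutions are still nonconstant. A zero of its displacement specifies the game and the periodic orbit. □

### 4.3. A three-dimensional oscillator

For functions on an interval $[0,T]$, write $\langle\cdot\rangle$ for the time average and $\operatorname{Cov}$ for the corresponding covariance. The following inequalities on three functions $\xi,\lambda,\Phi$ will keep groups 1 and 2 away from the homes of the other groups:
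$$\langle e^{-\xi}\dot\lambda\rangle<0,\quad\langle e^{-\lambda}\dot\xi\rangle<0,\quad\operatorname{Cov}(e^{-\xi},e^{k\Phi})<0,\quad\operatorname{Cov}(e^{-\lambda},e^{k\Phi})<0.\tag{7}$$

**Lemma 7.** *Let $\lambda=\sin t$, $\Phi=-\cos t$ and $T=2\pi$. There are constants $k,\tau,w>0$, a smooth function $\psi:(0,\infty)\to\mathbb R$ with $\psi'>0$, and a $2\pi$-periodic solution $\xi$ of*
$$\dot\xi=\psi(Y),\qquad Y=e^{\lambda-\xi}\,(e^{\tau\dot\lambda}+w),$$
*such that (7) holds and $\langle\lambda Y\rangle<0$.*

**Proof.** The functions $1$, $\cosh(\sin t)$ and $\cosh(2\sin t)$ are linearly independent on $(0,\pi)$. Hence there is a smooth compactly supported $\chi$ with
$$\langle\chi(\cos t)\rangle=0,\qquad\langle\chi(\cos t)\cosh(\sin t)\rangle=-1,\qquad\langle\chi(\cos t)\cosh(2\sin t)\rangle=1.$$
For small $\varsigma>0$, the function $g(v)=2v+\varsigma\chi(v)$ has positive derivative. The function $\xi_0(t)=\int_0^tg(\cos t')\,dt'$ is odd and $2\pi$-periodic, and equals $2\sin t+O(\varsigma)$ in $C^1$. Using parity and $\langle e^{-\lambda}\dot\lambda\rangle=\langle e^{-\xi_0}\dot\xi_0\rangle=0$, we get
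$$\langle e^{-\lambda}\dot\xi_0\rangle=-\varsigma,\qquad2\langle e^{-\xi_0}\dot\lambda\rangle=-\varsigma\langle e^{-\xi_0}\chi(\cos t)\rangle=-\varsigma+O(\varsigma^2).$$
Fix $\varsigma$ so small that both are negative and $|\dot\xi_0-2\cos t|\le1/4$.

As $k\to\infty$, the weight $e^{k\Phi}/\langle e^{k\Phi}\rangle$ concentrates at $t=\pi$, where $\xi_0$ vanishes. So
$$\operatorname{Cov}(e^{-\xi_0},e^{k\Phi})/\langle e^{k\Phi}\rangle\to1-\langle\cosh\xi_0\rangle<0,$$
and the same holds with $\lambda$ in place of $\xi_0$. Fix $k$ large. Then (7) holds with $\xi=\xi_0+c$ for every constant $c$.

Now put $w=e^{-2\tau}$ and $\psi(Y)=g(\tau^{-1}\ln Y)$, with $\tau$ large. The equation reads
$$\dot\xi=g\big(\cos t+(\lambda-\xi)/\tau+O(e^{-\tau})\big).$$
Its solution with $\xi(0)=c\in[-1,1]$ equals $\xi_0+c+O(1/\tau)$ in $C^1[0,2\pi]$. Since $\lambda-\xi_0$ is odd,
$$\tau\,[\xi(2\pi)-c]=-c\int_0^{2\pi}g'(\cos t)\,dt+O(1/\tau).$$
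This changes sign on $[-1,1]$. For large $\tau$ we thus obtain a periodic solution satisfying (7) and $|\dot\xi-2\cos t|\le1/2$.

Finally let $\sigma=\lambda-\xi$. The function $\sigma(t)-\sigma(-t)+2\sin t$ vanishes at $0$ and $\pi$ and is $1$-Lipschitz. On $(0,\pi)$ it is therefore at most $\min(t,\pi-t)<2\sin t$. Hence $Y(t)<Y(-t)$ on $(0,\pi)$, which gives $\langle\lambda Y\rangle<0$. □

We now let $Y$ act back on $\lambda$. For $m\ge0$ and $d>0$ consider
$$\dot\Phi=\lambda,\qquad\dot\lambda=v,\qquad\dot\xi=\psi(Y),\tag{8}$$
where $Y=e^{\lambda-\xi}(e^{\tau v}+w)$ and $v$ is the unique root of
$$v+\Phi+m\,[\,Y+d(2\lambda+\tau v)\,]=0.\tag{9}$$

**Lemma 8.** *For small $m>0$, system (8) carries a robust family all of whose solutions satisfy (7).*

**Proof.** We apply Poincaré's method (see Coddington and Levinson, 1955, Chapter 14). Take $\omega=(T,c,d)$, the time $T_\omega=T$, and the initial point $(\Phi,\lambda,\xi)=(-1,0,c)$. The energy $E=(\Phi^2+\lambda^2)/2$ satisfies
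$$E(T)-E(0)=-mI,\qquad I=\int_0^T\lambda\,[Y+d(2\lambda+\tau v)]\,dt.$$

At $m=0$, the map $\omega\mapsto(\lambda(T),\xi(T)-c,I)$ vanishes at the point $T=2\pi$, $c=\xi(0)$, $d=-\langle\lambda Y\rangle>0$ given by Lemma 7. Its Jacobian there is triangular, with nonzero diagonal entries
$$1,\qquad\exp\Big(-\int_0^{2\pi}Y\psi'(Y)\,dt\Big)-1,\qquad2\pi.$$
The implicit function theorem gives a nearby nondegenerate zero for small $m>0$. Since $(\lambda,E)$ are local coordinates at $(\Phi,\lambda)=(-1,0)$, this is also a nondegenerate zero of the displacement. Take for $\mathcal B$ a box around it so small that $d>0$ and (7) hold throughout. □

### 4.4. The shared routes

Fix such an $m$. We introduce the perceptions that groups 1 and 2 hold of the shared classes $a$ and $b$, and write
$$y^{1a}=e^{x^{1a}-\xi},\quad y^{2a}=e^{x^{2a}-\lambda},\quad y^{1b}=we^{x^{1b}-\xi},\quad y^{2b}=we^{x^{2b}-\lambda}.$$
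For $\epsilon>0$ define $u_a$ and $u_b$ by
$$-md\,u_a=my^{1a}+\frac{y^{2a}-1}\epsilon,\qquad-md\,u_b=my^{1b}+\frac{y^{2b}-w}\epsilon+\Phi.\tag{10}$$
Consider the equations
$$\begin{aligned}
&\dot\xi=\psi(y^{1a}+y^{1b}),\qquad\dot\lambda=(y^{2a}+y^{2b}-1-w)/\epsilon,\\
&\dot\Phi=(1+\epsilon\Phi)^2\,[u_b-\ln(1+\epsilon\Phi)],\\
&\epsilon\tau\,\dot x^{1a}=y^{1a}(u_a-x^{1a}),\qquad\tau\,\dot x^{2a}=y^{2a}(u_a-x^{2a}),
\end{aligned}\tag{11}$$
closed by the constraint
$$x^{1b}=x^{2b}=u_b.\tag{12}$$
By monotonicity, (10) and (12) determine $u_b$ as a smooth function of $(\xi,\lambda,\Phi,d)$. We use the coordinate $p=(y^{2a}-1)/\epsilon$ in place of $x^{2a}$.

**Lemma 9.** *For small $\epsilon>0$, system (11)–(12) carries a robust family all of whose solutions satisfy (7).*

**Proof.** On compact sets, (10) and (12) give $u_b=\lambda+O(\epsilon)$. Also $x^{2a}=\lambda+O(\epsilon)$ and $u_a=-(p+my^{1a})/(md)$. Put
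$$v=p-\Phi-mwe^{\lambda-\xi}-md\lambda.$$
Using (10) to eliminate $(y^{2b}-w)/\epsilon$, we find that, up to errors $O(\epsilon)$,
$$\dot\Phi=\lambda,\qquad\dot\lambda=v,\qquad\dot\xi=\psi(y^{1a}+we^{\lambda-\xi}),$$
$$\epsilon\dot p=\frac{u_a-\lambda}\tau-v,\qquad\epsilon\dot x^{1a}=\frac{y^{1a}}\tau(u_a-x^{1a}).$$

The fast variables $(p,x^{1a})$ are at rest exactly when $x^{1a}=u_a=\lambda+\tau v$. Substituting $p=-my^{1a}-md\,u_a$ into the definition of $v$ then gives (9). So the reduced system is (8). With $y=y^{1a}$, the Jacobian of the fast equations at rest is
$$-\frac1\tau\begin{pmatrix}\tau+1/(md)&y/d\\ y/(md)&y+y^2/d\end{pmatrix}.$$
It has negative trace and positive determinant. Lemmas 5 and 8 therefore give a robust family.

Finally, $(\xi,\lambda,\Phi)$ converges uniformly, while $\dot\xi$ and $\dot\lambda$ stay bounded and converge uniformly away from $t=0$. Hence (7) persists on the whole parameter box. □

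### 4.5. The home routes

Fix such an $\epsilon$. Denote the family of Lemma 9 by $(\xi_\omega,\lambda_\omega,\Phi_\omega,\dots)$, where $\omega$ now ranges over a box in $\mathbb R^5$.

**Proposition 10.** *Some aggregate dynamics satisfies the hypothesis of Proposition 6.*

**Proof.** *The data.* Let $n$ be large and $s=e^{-n^2}$. Take the masses
$$m_1=nm\epsilon,\qquad m_2=n/\epsilon,\qquad m_3=n/(w\epsilon s),$$
and the following weights and rates.

| $r$ | $1$ | $2$ | $3$ | $a$ | $b$ |
|---|---|---|---|---|---|
| $W_r$ | $\epsilon$ | $1$ | $1/s$ | $1/n$ | $w/n$ |
| $\rho_r$ | $1/n$ | $1/n$ | $s$ | $n/\tau$ | $n\epsilon/(ws)$ |

Set $\xi=x^{11}$, $\lambda=x^{22}$ and $\Phi=(e^{x^{3b}}-1)/\epsilon$. Call the seven variables $\xi,\lambda,\Phi,p,x^{1a},x^{1b},x^{2b}$ *active*. The first five start as in Lemma 9. The last two start at the value given by (12) plus a parameter $\tilde y\in[-\varrho,\varrho]^2$.

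The other eight variables are *passive*. We set $x^{33}(0)=0$. The remaining seven initial values are parameters, with ranges
$$\begin{aligned}
x^{12}(0),\,x^{21}(0)&\in[-Cn,-\kappa n],\\
x^{13}(0),\,x^{23}(0)&\in[-Cn^3,-\kappa n^3],\\
x^{31}(0),\,x^{32}(0),\,x^{3a}(0)&\in[-Cn,Cn].
\end{aligned}$$
An eighth parameter $c'\in[-\kappa,\kappa]$ is paired with $x^{33}$. The constants $0<\kappa<1<C$ are chosen below, independently of $n$.

For $r\in\{1,2,a\}$ put $Q_r=m_3sW_re^{x^{3r}(0)}$, and let $Q=Q_1+Q_2+Q_a$. The payoffs are
$$\begin{aligned}
U_1(P)&=n\,\psi\big((m_1+Q_1-P)/m\big),\\
U_2(P)&=n\,\big[m_2+Q_2-(1+w)/\epsilon-P\big],\\
U_3(P)&=n^3\big[e^{k(m_3-Q-1/\epsilon-P)}-\langle e^{k\Phi_\omega}\rangle-c'\big],\\
U_a(P)&=(Q_a+1/\epsilon-P)/(md),\\
U_b(P)&=\big((1+w)/\epsilon-P\big)/(md).
\end{aligned}$$
Fix a compact neighborhood $\mathcal K$, in the active variables, of the solutions of Lemma 9. In $U_1$, keep $\psi$ on a compact subinterval of $(0,\infty)$ whose interior contains all values of $y^{1a}+y^{1b}$ on $\mathcal K$, and extend it by constants. For each $n$, all five payoffs are then nonincreasing, continuous in the parameters, and uniformly Lipschitz on $[0,\bar m]$.

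*The passive variables barely move.* Run (6) up to time $T_\omega$, for as long as three conditions hold:

* the active variables stay in $\mathcal K$;
* the four passive variables of group 3 stay within $\sqrt s$ of their initial values;
* the other four passive variables stay within $1$ of theirs.

All estimates below are uniform in time and in the parameters, as $n\to\infty$. We have
$$Z_1=\epsilon e^\xi(1+O(1/n)),\qquad Z_2=e^\lambda(1+O(1/n)),\qquad sZ_3=1+O(\sqrt s).\tag{13}$$
The loads $m_i\Pi^{ir}$ for $(i,r)=(1,2),(2,1),(1,3),(2,3)$ tend to zero. For $r\in\{a,b\}$,
$$m_1\Pi^{1r}=my^{1r}+o(1),\qquad m_2\Pi^{2r}=y^{2r}/\epsilon+o(1).$$
Since $Q_r\sqrt s=O(ne^{Cn-n^2/2})\to0$, we also have
$$m_3\Pi^{3r}=Q_r+o(1)\quad(r=1,2,a),\qquad m_3\Pi^{3b}=\Phi+1/\epsilon+o(1).$$
The three remaining loads follow from $\sum_r\Pi^{ir}=1$. Substituting in the payoffs gives
$$\begin{aligned}
U_1/n&=\psi(y^{1a}+y^{1b})+o(1),\\
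U_2/n&=(y^{2a}+y^{2b}-1-w)/\epsilon+o(1),\\
U_3/n^3&=e^{k\Phi}-\langle e^{k\Phi_\omega}\rangle-c'+o(1),\\
U_a&=u_a+o(1),\qquad U_b=u_b+o(1),
\end{aligned}\tag{14}$$
with $u_a,u_b$ as in (10).

By (6), the passive variables of group 3 therefore have speed $O(n^3se^{Cn})=o(\sqrt s)$, and the other four have speed $o(1)$. So for large $n$, the second and third conditions cannot fail before the first.

*The active variables.* By (6), (13) and (14), the active variables satisfy (11) up to errors $o(1)$, together with
$$s\,\dot x^{1b}=\frac{y^{1b}}w(u_b-x^{1b})+o(1),\qquad s\,\dot x^{2b}=\frac{\epsilon y^{2b}}w(u_b-x^{2b})+o(1).$$
The rest point of these two fast equations is (12). Their Jacobian there is a positive diagonal matrix times
$$-\begin{pmatrix}1+\alpha_1&\alpha_2\\ \alpha_1&1+\alpha_2\end{pmatrix},\qquad\alpha_i=-\frac{\partial u_b}{\partial x^{ib}}>0,$$
so it has negative trace and positive determinant.

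Lemma 5 applies when $\varrho$ is small. The solutions stay in $\mathcal K$ up to time $T_\omega$ and converge to those of Lemma 9. The displacement of the active variables converges, uniformly in all fifteen parameters, to an essential map of $(\omega,\tilde y)$.

*Signs of the passive displacements.* It remains to check the face conditions of Lemma 4. By (14), the quantities $|U_1|/n$, $|U_2|/n$, $|U_3|/n^3$ and $|U_a|$ are bounded, for large $n$, by a constant independent of $\kappa$ and $C$. Choose $C$ larger than this constant plus one. On each face defined by $C$, the difference $U_r-x^{ir}$ then has the required sign throughout $[0,T_\omega]$.

For the other faces we use the following consequence of (6):
$$\frac d{dt}\big(-e^{-x^{ir}}\big)=\rho_rW_r\,\frac{U_r-x^{ir}}{Z_i}.$$
Thus the displacement of $x^{ir}$ has the sign of $\langle(U_r-x^{ir})/Z_i\rangle$. By (13) and (14), after multiplication by positive constants these averages converge uniformly to the following limits.

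| Variable | Face | Limit |
|---|---|---|
| $x^{12}$ | $x^{12}(0)=-\kappa n$ | $\langle e^{-\xi_\omega}(\dot\lambda_\omega+\kappa)\rangle$ |
| $x^{21}$ | $x^{21}(0)=-\kappa n$ | $\langle e^{-\lambda_\omega}(\dot\xi_\omega+\kappa)\rangle$ |
| $x^{13}$ | $x^{13}(0)=-\kappa n^3$ | $\operatorname{Cov}(e^{-\xi_\omega},e^{k\Phi_\omega})+(\kappa-c')\langle e^{-\xi_\omega}\rangle$ |
| $x^{23}$ | $x^{23}(0)=-\kappa n^3$ | $\operatorname{Cov}(e^{-\lambda_\omega},e^{k\Phi_\omega})+(\kappa-c')\langle e^{-\lambda_\omega}\rangle$ |
| $x^{33}$ | $c'=\pm\kappa$ | $\mp\kappa$ |

By (7) and compactness, the first four limits are negative for all parameters once $\kappa$ is small. Lemma 4 now shows that the family is robust for large $n$, and we fix such an $n$. Its solutions are nonconstant, because $\lambda$ is uniformly close to $\lambda_\omega$, which is nonconstant by (7). □

### 4.6. The threshold for global attraction

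**Theorem 11.** *There are constants $M$, $K$ and $N_0$ with the following property. For every $N\ge N_0$ and every $\beta>0$, there is a traffic game with $N$ identical players, $M$ routes and*
$$\beta\delta\le K/N$$
*whose adaptive dynamics (2) has a nonconstant periodic orbit. In this game the rest point is unique and locally attracting, but it is not a global attractor.*

**Proof.** Combine Propositions 6 and 10. Take $N_0>K/2$, so that $\beta\delta<2$ and (F2) applies. □

Let $\Theta_N$ be the supremum of the numbers $\Theta$ such that $\hat x$ is a global attractor in every traffic game with $N$ identical players and $\beta\delta<\Theta$. CMS proved $\Theta_N\ge2/(N-1)$, and their conjecture amounts to $\Theta_N=2$.

**Corollary 12.** *There is a constant $K'$ such that $4/N\le\Theta_N\le K'/N$ for all $N\ge2$.*

**Proof.** Theorem 3 gives the lower bound. Theorem 11 gives the upper bound for $N\ge N_0$. For smaller $N$, the remark after Theorem 3 gives $\Theta_N\le2$. □

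Since identical players are a special case of the CMS model, the general hypothesis of their Theorem 10 is also optimal for global attraction, up to the value of its constant.

Three questions remain open. The constants $K$ and $M$ come from successive limits and are not explicit, so the best constant in Corollary 12 is unknown. The proof of Theorem 3 uses that all players have the same equilibrium strategy, so it does not cover unequal Logit parameters. Finally, Theorem 11 concerns the dynamics (2), as did the conjecture. We have not shown that the periodic orbit is attracting, and so we do not decide whether the random process (1) can fail to converge when $\beta\delta<2$.

## References

Banchio, M., Mantegazza, G., 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Lecture Notes in Math., vol. 1709. Springer, Berlin, pp. 1–68.

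Bravo, M., 2016. An adjusted payoff-based procedure for normal form games. Math. Oper. Res. 41, 1469–1483.

Coddington, E., Levinson, N., 1955. Theory of Ordinary Differential Equations. McGraw-Hill, New York.

Cominetti, R., Melo, E., Sorin, S., 2010. A payoff-based learning procedure and its application to traffic games. Games Econ. Behav. 70, 71–83.

Coucheney, P., Gaujal, B., Mertikopoulos, P., 2015. Penalty-regulated dynamics and robust learning procedures in games. Math. Oper. Res. 40, 611–633.

Dumett, M., Cominetti, R., 2018. On the stability of an adaptive learning dynamics in traffic games. arXiv:1807.01256.

Hofbauer, J., Sandholm, W., 2002. On the global convergence of stochastic fictitious play. Econometrica 70, 2265–2294.

Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and Population Dynamics. Cambridge University Press.

Khalil, H., 2002. Nonlinear Systems, third ed. Prentice Hall.

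Leslie, D., Collins, E., 2005. Individual Q-learning in normal form games. SIAM J. Control Optim. 44, 495–514.

Wang, T., 2026. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.
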